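# Near-Optimal Deterministic Auctions Are Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated mechanism design seeks revenue-maximizing combinatorial auctions by algorithmic search. Known hardness results limit how fast this search can be. We prove that, for deterministic strategy-proof auctions, it cannot succeed in general even with unlimited time and exact knowledge of the prior. Our instances have two independent additive bidders, a fixed number of items, and value distributions that are finite mixtures of rational affine images of uniform distributions. First, approximating the optimal revenue within some constant factor is undecidable. Second, there is a single instance on which every auction within some constant factor of the optimum has an uncomputable allocation rule. The proofs show that high revenue can force an auction to store an infinite computation in its prices, and that giving up a small fraction of the bidders' types does not release it from this requirement.

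## 1 Introduction

A seller with several items would like a strategy-proof auction that earns as much as possible. For one item, Myerson (1981) gave a formula. For several items, solutions are known only for special distributions. *Automated mechanism design* (Conitzer and Sandholm, 2002; Sandholm and Likhodedov, 2015) does without a formula: the seller describes the bidders to an algorithm, which searches for a good auction.

Balcan, Sandholm and Vitercik (2016) supplied a statistical theory for this search. They bounded the number of samples needed to optimize over each class in a hierarchy of deterministic auctions, with the affine maximizers at the top. They also pointed to the NP-hardness of the unrestricted problem as evidence that optimal deterministic auctions have no short characterization.

This leaves a basic question open. Given the exact distribution and unlimited time, can an algorithm come arbitrarily close to the optimal deterministic auction, for example by searching ever richer classes? We show that it cannot. On some instances, no program even carries out a near-optimal auction.

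### 1.1 Summary of Results and Techniques

Throughout, an *auction* is deterministic, strategy-proof and individually rational. An *instance* consists of two independent additive bidders. Each bidder's distribution is a finite mixture of affine images of uniform distributions on cubes, specified by finitely many rational numbers. We write OPT for the supremum of expected revenue over all auctions.

**Theorem 1.** *There are an integer $m$ and rationals $R,\gamma>0$ with the following property. From any Turing machine one can compute an instance with $m$ items such that $\mathrm{OPT}\ge R$ if the machine runs forever, and $\mathrm{OPT}\le(1-\gamma)R$ if it halts.*

**Theorem 2.** *There are an instance and a constant $\gamma>0$ such that no auction with revenue at least $(1-\gamma)\mathrm{OPT}$ has a computable allocation rule.*

By Theorem 2, no extension of the hierarchy by computable auctions approaches the optimum on every instance. It also rules out any characterization of near-optimal auctions that, like Myerson's, lets one compute who wins. Neither theorem needs a complexity assumption.

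For one bidder, discretizing the prices approximates the optimum arbitrarily well (see Hart and Nisan, 2019). Serving only the more lucrative of two independent bidders earns at least half of OPT. So two bidders are necessary for our results, and with two bidders the gap can only be a constant.

Our $m$ is very large and our $\gamma$ is very small. Each bidder's values are correlated across items, and the distributions have no density in $\mathbb R^m$.

The proofs have three steps.

1. We introduce *comparison games*, in which each player's type sets the prices that the other faces and some pairs of choices are forbidden. Every such game embeds in an auction instance. A near-optimal auction solves the game on all but an $\epsilon$ fraction of each player's types (Section 3).
2. We design games whose solutions store real functions $G$. The value $G(t)$ is encoded by the typical change in a price between types at distance about $B^{-t}$, for a constant $B$. It can be read at a random location, so deleting an $\epsilon$ fraction of types does not erase it, however large $t$ is (Section 4).
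3. We constrain the stored functions to describe an infinite run of a counter machine (Section 5).

### 1.2 Additional Related Research

The closest earlier results are complexity lower bounds for finite type spaces, where the design problem is always decidable. Conitzer and Sandholm (2004) proved NP-completeness for deterministic design. Papadimitriou and Pierrakos (2011) proved hardness of approximation for one item and three correlated bidders. Daskalakis, Deckelbaum and Tzamos (2014) and Chen et al. (2018) proved #P-hardness for one additive bidder, and Liu, Liu and Wang (2026) did so for i.i.d. values. We know of no earlier undecidability result for optimal auction design.

Positive results relax the problem or restrict the instance. Gonczarowski and Weinberg (2018) learn near-optimal auctions that are approximately truthful. Brustle, Cai and Daskalakis (2020) show that the optimal Bayesian revenue is continuous in the prior, so it can be approximated by discretization. Lin, Shi and Xie (2026) give an approximation scheme for one bidder with independent values. Okada and Mikami (2026) prove that an affine maximizer is optimal for two bidders and two items with certain uniform distributions.

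We borrow several ideas. That truthfulness can force prices to be affine goes back to Roberts (1979), and our robust version uses self-correction in the style of Blum, Luby and Rubinfeld (1993). Rare types with very high values are also used to control menus by Liu, Liu and Wang (2026). The pair of dyadic grids shifted by one third is a standard device in harmonic analysis. The passage from Theorem 1 to Theorem 2 parallels the nonrecursive tilings of Hanf and Myers (1974).

## 2 Preliminaries

### 2.1 Mechanism design background

Two bidders have additive valuations in $[0,1]^m$. An auction is a Borel map from bid profiles to disjoint bundles and nonnegative payments. Truthful bidding must be dominant and must give nonnegative utility. Our constructions use a larger bounded range of values, which can be divided by a constant at the end.

A *component* is the image of the uniform distribution on a unit cube, possibly of dimension zero, under a rational affine map. In an instance, the bidders' valuations are drawn independently, each from a finite mixture of components with rational weights.

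We use the taxation principle in the following form. Fix the opponent's bid $w$, let $U(v)$ be the utility of valuation $v$, and define the *price* of a bundle $S$ as $\pi_w(S)=\sup_v\,(v(S)-U(v))$. Then $U(v)\ge v(S)-\pi_w(S)$ for all $v$ and $S$. By strategy-proofness, a bidder who receives $S$ pays exactly $\pi_w(S)$. Since $U$ is Lipschitz, the supremum can be taken over rational $v$, so prices are Borel in $w$.

### 2.2 Computability background

An allocation rule is *computable* on an instance if some program outputs the allocation with probability one. The program is told each bidder's component and may read the binary digits of her point in the cube. This definition is generous. It covers every rule defined by finitely many polynomial inequalities with computable coefficients, since on a pair of components each polynomial is either identically zero or almost surely nonzero.

Two standard facts follow by enumerating finite strings of random bits. If a randomized program halts almost surely, the probability of each output is computable. If it almost surely computes a real number $Z$ to any requested precision, then the statements $\Pr[Z>r]>p$ and $\Pr[Z<r]>p$, for rational $r$ and $p$, can be verified in finite time when true.

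A *counter machine* has finitely many states and finitely many nonnegative integer counters. The moves available depend on the state and on which counters are zero. A move sets the state and changes each counter by at most one. The machine halts when no move is available. Counter machines can simulate Turing machines (Minsky, 1967).

## 3 From Comparison Games to Auctions

**Definition 1 (Comparison game).** There are two sides, each with finitely many *classes*. A class $d$ has a unit cube of *types* and a finite set $J_d$ of *channels*. For each pair $c,d$ of opposing classes, the game specifies:

- for each $j\in J_d$, either a *frozen* bit or a *bid* $u_j$, which is a rational affine function on the cube of $c$;
- the same with $c$ and $d$ exchanged;
- a set of *allowed* outcomes in $\{0,1\}^{J_d}\times\{0,1\}^{J_c}$.

For a pair that we do not mention, all channels are frozen to 0 and all outcomes are allowed.

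A *pricing* measurably assigns a function $P_y:\{0,1\}^{J_d}\to\mathbb R$ to each type $y$ of each class $d$. An opposing type $x$ *demands* $\sigma$ from $y$ if $\sigma$ maximizes
$$\sum_{j\text{ not frozen}}\sigma_ju_j(x)-P_y(\sigma)$$
among the vectors with the prescribed frozen bits. Two opposing types *agree* if some pair of vectors that they demand from each other is allowed.

**Definition 2 (Solutions).** An *exact solution* is a Borel pricing under which all opposing types agree. An *$\epsilon$-solution* is a pricing together with a set of *good* types, of measure at least $1-\epsilon$ in each class, such that all opposing good types agree. A *demand program* for it reads the digits of opposing types $x,y$. For almost every pair it halts with a bit vector, which is demanded by $x$ from $y$ if $y$ is good.

**Theorem 3.** *Let $\epsilon\in(0,1)$ be rational, and take a comparison game in which all sums $\sum_j\sigma_ju_j(x)$ lie in $[-\Lambda,\Lambda]$. One can construct an instance with $m$ items and rationals $R,\gamma>0$ such that:*

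*(a) If there is an exact solution with prices in $[-\Lambda,\Lambda]$, then $\mathrm{OPT}\ge R$.*

*(b) An auction with revenue at least $(1-\gamma)R$ yields an $\epsilon$-solution. If its allocation rule is computable, this solution has a demand program.*

*For fixed $\Lambda$ and $\epsilon$, the numbers $m,R,\gamma$ do not depend on the bids, and the instance is computable from the bids.*

*Proof.* **Options.** Add to each side a class $*$, the *probe*, with a single type. A bidder's *options* are pairs $(a,d)$ whose *tag* $d$ is a class of the other side. If $d=*$, then $a$ is a class of her own side. Otherwise $a\in\{0,1\}^{J_d}\cup\{*\}$.

The probe *accepts* the options $(*,d)$. Any other class $c$ accepts $(c,*)$ and each $(\sigma,d)$ in which $\sigma$ has the bits frozen for $c,d$. Opposing options $(\sigma,d)$ and $(\tau,c)$ are *compatible* if $(\sigma,\tau)$ is allowed for $c,d$. An option $(a,d)$ involving $*$ is compatible only with the opposing option $(d,a)$.

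**Items.** Each bidder has one *tag item* per tag. The bundle of an option contains its tag item, a *marker* item of its own, and one item shared with each incompatible opposing option. Pad these bundles with private items to a common size $L$. Opposing bundles are then disjoint exactly when their options are compatible.

Add as many *record* items as the largest dimension of a cube. Call the $m_0$ items defined so far *ordinary*. A set of ordinary items is *illegal* for a bidder if none of her option bundles contains it.

**Valuations.** Let $\eta$ be small and $H$ large. We write $o(1)$ for quantities that vanish as $\eta\to0$ and $H\to\infty$, uniformly over bids and auctions.

Each type $x$ of class $c$ has two *regular* valuations, *low* and *high*. An item is *wanted* if it lies in the bundle of an option that $c$ accepts. Wanted items are worth $1$ in the low valuation and $1+\eta$ in the high one. Both valuations add a bonus $\kappa(\Lambda+\sum_j\sigma_ju_j(x))$ to the marker of each accepted option $(\sigma,d)$, and a bonus $\kappa x_l$ to record item $l$. All other values are zero. Choose $\kappa>0$ so that $2\kappa\Lambda\le\eta$ and the bonuses always total at most $\eta/3$. A regular valuation determines its class and type.

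Each bidder also has rare valuations, called *auditors*.

- For each tag, with probability $1/(2H)$, she values only the tag item, at $H$.
- For each illegal set $T$ there is a new item $e_T$ and there are two auditors, each of probability $K/H$, where $K=2m_0+2$. The first values only $e_T$, at $2m_0H$. The second values $e_T$ at $(2m_0+|T|-1)H$ and each item of $T$ at $H$.

With the remaining probability, $1-o(1)$, she is regular. Her class, her type and the choice of low or high are then uniform. Let $n_i$ be the number of tags of bidder $i$, and put
$$W_i=L+\frac{n_i-1}{2}+K\sum_{T\text{ illegal for }i}(4m_0+|T|).$$

**An auction from an exact solution.** If the opponent's bid is not regular, offer the bidder nothing. If it comes from type $y$ of class $d$, offer her:

- each option $(\sigma,d)$ at price $L-\eta+\kappa(\Lambda+P_y(\sigma))$, and the other options with tag $d$ at $L-\eta$;
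- each of her other tag items at $H$;
- each $\{e_T\}$ at $2m_0H$ and each $T\cup\{e_T\}$ at $(2m_0+|T|)H$;
- the empty bundle for free.

A regular bidder has nonnegative utility for accepted options and negative utility for all other nonempty offers. Her favorite accepted options correspond to the vectors she demands. If both bids are regular, we can therefore give the bidders favorite options that are compatible. In all other cases at most one bidder has a nontrivial menu, and we give her a most expensive favorite offer. This defines an auction.

Against a regular opponent, all tag auditors but one pay $H$, and the first auditor of $T$ buys $\{e_T\}$. The second buys $T\cup\{e_T\}$ with utility $(|T|-1)H$. No option bundle gives her more, because none contains $T$. The revenue is therefore at least $W_1+W_2-o(1)$.

**An upper bound for every auction.** Fix the bid $w$ of the opponent of bidder $i$. Call a bundle *cheap* if its price is at most $2m_0$. Regular valuations receive only cheap bundles.

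The two auditors of $T$ together pay at most $(4m_0+|T|)H$. Indeed, if the first receives $e_T$, the second has utility at least $(|T|-1)H$. Otherwise the first pays nothing, and the second's total value is below the bound.

Suppose a cheap bundle contains an illegal set $T$. The second auditor of $T$ then has utility at least $|T|H-2m_0$, so the pair pays at most $(4m_0+|T|-1)H+2m_0$. This costs $K-o(1)$ in expected revenue. Regular valuations contribute at most $2m_0$ and tag auditors at most $n_i/2$. So the revenue from bidder $i$ is at most $W_i-1+o(1)$.

Suppose instead that no cheap bundle contains an illegal set. A regular valuation then receives at most $L$ wanted items. Call it *served* if it receives $L$, in which case the ordinary part of its bundle is an accepted option bundle. Let $\nu$ be the unserved fraction of regular valuations, and let $r$ be the number of the bidder's tag items that occur in cheap bundles. Regular valuations contribute at most $L-\nu+o(1)$, and tag auditors at most $(n_i-r)/2+o(1)$. If $r=0$, then $\nu=1$.

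Define $\ell_i(w)=\min\{\nu,1/2\}$ if no cheap bundle contains an illegal set and $r=1$, and $\ell_i(w)=1/2$ otherwise. In every case, the revenue from bidder $i$ given $w$ is at most $W_i-\ell_i(w)+o(1)$.

Put $n=\max_in_i$, $\lambda=\epsilon/(24n^2)$, $R=W_1+W_2-\lambda$ and $\gamma=\lambda/R$. Fix rational $\eta$ and $H$ so that (a) holds, regular valuations have probability at least $1/2$, and every auction earns at most $W_1+W_2+\lambda-\mathbb E[\ell_1+\ell_2]$.

**Recovering a solution.** An auction as in (b) has $\mathbb E[\ell_1+\ell_2]\le3\lambda$. Identify each type with its high valuation $w$, and call it good if $\ell_i(w)<1/(2n)$ for the opposing bidder $i$. The high valuations of a class have probability at least $1/(4n)$. By Markov's inequality, at most an $\epsilon$ fraction of each class is not good. In particular, both probes are good.

Let $y$ be good. Since $\nu<1/(2n)$, each opposing class has a served low valuation $v'$, which receives some bundle $S'$. We claim that *every* high valuation $v$ of that class is served. Otherwise $v$ receives a bundle $S$ with $g\ge1$ fewer wanted items, and strategy-proofness gives
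$$g+\eta/3\ \ge\ v'(S')-v'(S)\ \ge\ v(S')-v(S)\ \ge\ (1+\eta)g-\eta/3,$$
which is false.

Let $d'$ be the unique tag that is cheap against $y$. When $y$ meets the opposing probe, both are served. The probe receives $(*,d')$, so $y$ receives $(d',*)$. Hence $d'$ is the class $d$ of $y$.

Let $\kappa P_y(\sigma)$ be the least price, against $y$, of a bundle whose ordinary part is the bundle of $(\sigma,d)$. Against a good $y$, every type $x$ of the game receives an accepted option $(\sigma,d)$ that maximizes its utility. So $x$ demands $\sigma$, and the allocation rule provides a demand program if it is computable. If $x$ is also good, the two bundles are disjoint, so $x$ and $y$ agree. ∎

## 4 Storing Functions in Prices

### 4.1 Tests

From now on each channel $j$ has an *intended threshold* $p_j^*(y)$, and the *intended pricing* is $P_y(\sigma)=\sum_j\sigma_jp^*_j(y)$. Under it, bit $j$ records whether the bid exceeds the threshold, and ties can go either way. We mainly use two kinds of channel.

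- A *fixed* channel has intended threshold $\zeta(y)$, where $\zeta$ is a nonconstant affine map into $[0,1]$.
- A *storage* channel for a function symbol $f$ has intended threshold $\zeta(y)+f(\xi(y))$. Here $\xi$ is a coordinate, and $\zeta$ is a nonconstant affine function of another coordinate, with values in $[0,1]$.

A *test* consists of two new opposing classes, with channels of these kinds and a single forbidden outcome. We write it as the list of strict inequalities between bids and intended thresholds that describes this outcome. After rescaling, any inequality $\ell(x)+c>\ell(y)$ with $\ell$ a nonzero linear form can serve as a fixed channel.

The next lemma says that approximate solutions can be made to respect the intended form of the prices. We prove it in Appendix A. Let $\beta=1/100$.

**Lemma 1.** *Take finitely many tests in whose storage channels $\zeta$ ranges over $[1/3,2/3]$. One can add classes so that the resulting game has the following properties.*

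*(a) Suppose the symbols can be interpreted as nondecreasing functions $[0,1]\to[0,\beta]$ so that no test's inequalities ever all hold. Then there is an exact solution with prices of size $O(1)$.*

*(b) Every $\epsilon$-solution gives measurable functions $f^1,f^2:[0,1]\to[0,\beta]$ for each symbol $f$. Read $f$ as $f^i$ in the channels of side $i$. After measure $O(\epsilon)$ is deleted from the good sets, no good pair satisfies all the inequalities of one of the given tests.*

*(c) If the solution has a demand program, then for each $f^i$ there is a randomized program that, on a uniformly random input $\xi$, almost surely computes a real number. This number equals $f^i(\xi)$ with probability $1-O(\epsilon)$.*

*The added classes and the implied constants do not depend on the bids of the given tests.*

### 4.2 Constraints at all scales

Consider symbols $G_i$ for functions $[0,\infty)\to\mathbb R\cup\{\infty\}$. A *term* is one of the following:

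- a nonnegative integer constant;
- a variable ranging over $[0,\infty)$;
- an expression $G_i(t+c)$, where $t$ is a variable or $0$, and $c$ is a nonnegative integer.

An *atom* is an inequality $X<Y+c$, where $X,Y$ are terms, not both constant, and $c$ is an integer. The inequality $\infty<\infty$ is false. A *prohibition* is a finite list of atoms. Functions *obey* it if no assignment of the variables makes all its atoms true. They obey it *with margin* if this remains so when each atom is relaxed to $X<Y+c+1$.

**Theorem 4.** *For any finite set of prohibitions and integer $C\ge2$, there are a comparison game, a bound $\Lambda$ on its sums of bids, and a rational $\epsilon>0$ such that:*

*(a) Suppose real-valued functions with $G_i(0)\ge1$ and all difference quotients in $[2,C]$ obey the prohibitions with margin. Then the game has an exact solution with prices in $[-\Lambda,\Lambda]$.*

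*(b) Every $\epsilon$-solution yields functions that obey the prohibitions. If it has a demand program, they can be chosen so that some program, given $i$ and an integer $t\ge0$, halts exactly when $G_i(t)$ is finite and then returns it within $1/10$.*

*Changing the terms that are constants changes only the bids, in a computable way, and leaves $\Lambda$ and $\epsilon$ unchanged.*

*Proof.* Let $B\ge2^{13}$ be an integer, large in terms of $C$. Put $\phi(t)=B^{-t}/16$ and $\phi(\infty)=0$. The atom $X<Y+c$ is equivalent to $\phi(X)>B^{-c}\phi(Y)$.

**The game.** Introduce two symbols $f_{i,1},f_{i,2}$ for each $G_i$. Fix a prohibition. Take points $a,b\in[0,1]^k$ with one coordinate for each variable and one for each occurrence of a $G$-term, and write $\delta=a-b$. Each term has a *representative*, which stands for its image under $\phi$.

- A constant $c$ is represented by $\phi(c)$.
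- A variable with coordinate $l$ is represented by $\delta_l$. We require $0<\delta_l<1/8$.
- For an occurrence of $G_i(t+c)$ with coordinate $l$, we require $\delta_l$ to be strictly within a factor 2 of $B^{-c}$ times the representative of $t$. The occurrence is represented by
$$\max\Big\{0,\ \min_{h=1,2}\big(f_{i,h}(a_l)-f_{i,h}(b_l)\big)\Big\}.\tag{1}$$

Let $\Phi(a,b)$ say that these requirements hold and that the representatives satisfy all the atoms in multiplicative form. Expanding the maxima and minima writes $\Phi$ as a finite union of open polyhedra in $\delta$ and the function values. Inequalities with no variables are evaluated at once, and their truth does not depend on the constants.

We make one test for each polyhedron. Write each of its inequalities as "affine expression $>0$". The types are $(a,z)$ on side 1 and $(b,z')$ on side 2. The vectors $z,z'$ have one coordinate $j$, rescaled to range over $[1/3,2/3]$, for each appearance of a function value in an inequality.

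Replace an appearance of $f(b_l)$ by $z_j-z'_j$, and an appearance of $f(a_l)$ by $z_j'-z_j$. The resulting inequalities are fixed channels. Also require each substitute to be less than the value it replaces if its coefficient is positive, and greater if it is negative. These conditions compare $z_j$ with $z'_j+f(b_l)$, or $z_j'$ with $z_j+f(a_l)$, so they are storage channels.

The inequalities of the test imply those of the polyhedron. Apply Lemma 1 to all the tests of all the prohibitions. Constants enter only through the numbers $\phi(c)\le1/16$ in the constant coefficients of bids. Since the choice of $\epsilon$ below does not involve the bids, the last sentence of the theorem follows.

**Proof of (a).** Fix $i$, and extend $G_i$ to negative arguments with slope 2. Define $\omega$ on $(0,1]$ by $\omega(\phi(t))=\phi(G_i(t))$. Then $\omega(1)\le16/B$, and
$$\mu^2\omega(\delta)\le\omega(\mu\delta)\le\mu^C\omega(\delta)\qquad(\mu\ge1,\ \mu\delta\le1).$$
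Set
$$F(x)=\sum_{n\ge0}\omega(2^{-n})\lfloor2^nx\rfloor,\qquad f_{i,1}(x)=F(x),\qquad f_{i,2}(x)=F(x+1/3).$$
These functions are nondecreasing, with values between $0$ and $3\omega(1)\le\beta$.

We claim that on any interval of length $\delta\in(0,1/3)$, the quantity (1) lies between $2^{-C}\omega(\delta)$ and $3^{C+1}\omega(\delta)$. For the lower bound, the summand with $\delta/2<2^{-n}\le\delta$ increases by at least $\omega(2^{-n})$ in both functions.

For the upper bound, let $n_0\ge0$ be the largest integer with $3\delta<2^{-n_0}$. The grids $2^{-n_0}\mathbb Z$ and $2^{-n_0}\mathbb Z-1/3$ are at distance $2^{-n_0}/3$, so the interval misses one of them. In the corresponding function, all summands with $n\le n_0$ are constant on the interval. The summand $n=n_0+1+j$ increases by at most $4^{-j}\omega(3\delta)(\tfrac23\cdot2^j+1)$. These bounds sum to less than $3\omega(3\delta)$, which proves the claim.

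Suppose $\Phi(a,b)$ holds. Give the variable with coordinate $l$ the value $t\ge0$ for which $\phi(t)=\min\{\delta_l,1/16\}$. By the claim, every representative is within a factor $3^{C+1}4^C$ of $\phi$ of its term. If $B$ exceeds the square of this factor, all the relaxed atoms hold, contrary to assumption. So $\Phi$ never holds, and Lemma 1(a) applies.

**Proof of (b).** Use the functions and good sets of Lemma 1(b), reading $f(a_l)$ as $f^1(a_l)$ and $f(b_l)$ as $f^2(b_l)$. Fix a prohibition. Let $q$ bound the dimension of $z$ in its tests, and put $\rho=(1-6\beta)^q/3$. Let $A$ be the set of $a$ for which, in each of these tests, $(a,z)$ is good for all but a $\rho$ fraction of $z$. Define $A'$ likewise for $b$. Both sets have measure $1-O(\epsilon)$.

We claim that $\Phi$ fails at *every* point of $A\times A'$. If $(a,b)$ satisfies one of the open polyhedra, there is a vector $w$ with $\|w\|_\infty\le2\beta$ such that its test's inequalities hold whenever $z-z'=w$. For at least a $3\rho$ fraction of $z'$, the point $z'+w$ is in range. So some such pair of types is good on both sides, contradicting Lemma 1(b).

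For $0<\delta\le1/16$, let $Z_i(\delta)$ be the random value of (1) when $b_l$ is uniform in $[0,1/2]$ and $a_l=b_l+\delta$. Call $\omega\ge0$ a *middle value* of a random variable $Z$ if $\Pr[Z\ge\omega]\ge1/4$ and $\Pr[Z\le\omega]\ge1/4$. Choose any functions $G_i$ such that $\phi(G_i(t))$ is a middle value of $Z_i(\phi(t))$ for every $t$.

Suppose some assignment makes all the atoms of the prohibition true. Set $\delta_l=\phi(t)$ for a variable $t$, and $\delta_l=\phi(t+c)$ for an occurrence of $G_i(t+c)$. Draw $b$ uniformly from $[0,1/2]^k$ and let $a=b+\delta$.

Different occurrences use independent coordinates. So with probability at least $4^{-k}$, every occurrence on the left of an atom has representative at least its middle value, and every occurrence on the right has representative at most its middle value. Then $\Phi(a,b)$ holds. But $(a,b)\notin A\times A'$ has probability at most $2^k\,O(\epsilon)$. This is a contradiction for a small enough $\epsilon$ that does not depend on the assignment.

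Finally, suppose there is a demand program. For an integer $t$, let $Z=Z_i(\phi(t))$. Lemma 1(c) lets us sample a nonnegative variable $\hat Z$ that equals $Z$ with probability at least $9/10$, if $\epsilon$ is small. Search for a rational $r>0$ such that
$$\Pr[\hat Z>r]>2/5\quad\text{and}\quad\Pr[\hat Z<2r]>2/5.$$
If the search finds $r$, the point of $[r,2r]$ nearest to a median of $Z$ is a middle value. Take it as $\phi(G_i(t))$. Since $\log_B2\le1/13$, we can return $G_i(t)$ within $1/10$. If the search never ends, $\hat Z$ has no positive median. Then $0$ is a middle value of $Z$, and we take $G_i(t)=\infty$. ∎

## 5 The Uncomputability of Revenue Maximization

Because of the margin, prohibitions can enforce each step of a computation only up to a bounded error. To keep these errors from accumulating, we lay down a discrete sequence of marks and require each register to point to a mark.

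Fix a counter machine with states $0,\dots,Q$, where $Q\ge1$ and $0$ is initial. A configuration is a vector $x=(x_0,\dots,x_r)$. Here $x_0=0$ always, $x_1$ is the state, and the other entries are the counters. On input $I$, the initial configuration has $x_2=I$ and all other entries zero. A move adds a vector $\Delta$ with $\Delta_0=0$ and $|\Delta_j|\le Q$.

**Lemma 2.** *For each $I\ge1$ there is a finite set of prohibitions, depending on $I$ only through its constants, such that:*

*(a) If the machine has an infinite run on input $I$, the hypothesis of Theorem 4(a) holds with $C=2Q+4$.*

*(b) Functions that obey the prohibitions yield an infinite run on some input strictly between $2I/3$ and $4I/3$. Given a program for the functions as in Theorem 4(b), the sequence of states of such a run is computable.*

*Proof.* Put $D=Q+2$, $E=25D$ and $M=600D$. We use symbols $G_0,\dots,G_r$ and $G_*$. Call $t$ a *mark* if $G_*(t)<G_0(t)+3$. Impose the following rules, in which $j$ ranges over $0,\dots,r$.

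1. $G_*(0)\le G_0(0)+2$, and $|G_j(0)-M(1+x_j)|\le1$ for the initial configuration $x$.
2. If $t$ is a mark, then for some integer $i$ with $|i|\le4$, the point $t'=t+M+i$ satisfies $G_*(t')\le G_0(t')+2$ and $G_0(t')\le G_0(t)+2DM$.
3. If $t$ and $u$ are marks and $|G_j(t)-u|<2M/3$, then $|G_j(t)-u|\le E$.
4. For each state $q$ and set $\mathcal Z$ of counters, suppose that:
   - $t$ is a mark and $|G_1(t)-G_0(t)-qM|<M/3$;
   - $G_j(t)<G_0(t)+M/2$ for the counters $j\in\mathcal Z$;
   - $G_j(t)>G_0(t)+M/2$ for the other counters.

   Then some move $\Delta$, available in state $q$ with zero counters $\mathcal Z$, satisfies
$$|G_j(t+M+i)-G_j(t)-M(D+\Delta_j)|\le E\quad\text{for all }j\text{ and all integers }|i|\le4.$$

An absolute value abbreviates two inequalities between terms. Negating the conclusion of a rule and expanding gives finitely many prohibitions. They are obeyed with margin if the rule stays true when its premises are loosened by 1 and its conclusions are tightened by 1.

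**Proof of (a).** Given an infinite run $x(0),x(1),\dots$, set
$$G_j(nM)=M\big(1+Dn+x_j(n)\big),$$
interpolate linearly, and let $G_*(t)=G_0(t)+\operatorname{dist}(t,M\mathbb Z)$. All slopes lie in $[2,2D]$.

Rule 1 holds with margin. A loosened mark $t$ is within 4 of some $nM$. In rule 2 we can thus choose $t'$ within $1/2$ of $(n+1)M$. Each $G_j(t)$ is within $8D$ of $G_j(nM)$, which is a multiple of $M$. Hence the loosened premises of rule 3 give $|G_j(t)-u|\le8D+4\le E-1$. The loosened premises of rule 4 force $q$ and $\mathcal Z$ to be those of $x(n)$. The move that the run takes satisfies the conclusion with error at most $24D\le E-1$.

**Proof of (b).** Rules 1 and 2 give integer marks $0=t_0<t_1<\cdots$ with $G_0(t_k)$ finite and $|t_{k+1}-t_k-M|\le4$. Since $M>3E+4(2D+1)$, for every integer $1\le c\le2D$ we have
$$|t_k-t_l-cM|\le3E\quad\Longrightarrow\quad k-l=c.\tag{2}$$

If $G_j(t_n)$ is finite and positive, some $t_k$ is within $M/2+2$ of it. By rule 3, this $t_k$ is within $E$ of it. Call this unique index $k_j(n)$.

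Rule 1 and (2) give $k_j(0)=1$ for $j\ne2$. The number $I'=k_2(0)-1$ satisfies
$$|I'-I|\le\frac{4(I+1)+E+1}{M-4}<\frac I3.$$

We show by induction that all $G_j(t_n)$ are finite and positive, and that the vectors $x_j'(n)=k_j(n)-k_0(n)$ form a run on input $I'$. Suppose this holds up to time $n$, and let $q=x_1'(n)$. Then $G_1(t_n)-G_0(t_n)$ is within $2E+4Q<M/3$ of $qM$. For a counter $j$, the difference $G_j(t_n)-G_0(t_n)$ is at most $2E$ if the counter is zero, and at least $M-4-2E$ otherwise.

So rule 4 applies with the correct state and zero counters, and it supplies an available move $\Delta$. It follows that $G_j(t_{n+1})$ is finite and positive, and that $t_{k_j(n+1)}-t_{k_j(n)}$ is within $3E$ of $M(D+\Delta_j)$. By (2), $x'(n+1)=x'(n)+\Delta$.

Given the program, we choose $t_{n+1}$ by trying the nine candidates in parallel until the estimate of $G_*-G_0$ at one of them is below $2.5$. Rule 2 ensures that this happens, and the point found is a mark at which $G_0$ is finite. The state at time $n$ is the integer nearest to the estimate of $(G_1(t_n)-G_0(t_n))/M$. ∎

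We can now prove the main results.

*Proof of Theorem 1.* Number the Turing machines. Fix a deterministic counter machine that halts on input $I\ge2$ exactly when Turing machine $\lfloor\log_2I\rfloor$ halts. Given $N\ge1$, take $I=3\cdot2^{N-1}$ and apply Lemma 2, Theorem 4 and Theorem 3 in turn. Only the bids depend on $N$. So $m,R,\gamma$ are fixed, and the instance is computable from $N$.

If machine $N$ runs forever, part (a) of the three results gives $\mathrm{OPT}\ge R$. If some auction earns at least $(1-\gamma)R$, part (b) gives an infinite run on an input strictly between $2^N$ and $2^{N+1}$. Then machine $N$ runs forever. ∎

*Proof of Theorem 2.* Take a counter machine that ignores its input and nondeterministically emits bits $z_0,z_1,\dots$ by visiting one of two designated states. After emitting $z_n$, it simulates each program $e\le n$ on input $e$ for $n$ steps. It halts if one of these programs outputs $z_e$.

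An infinite run exists, since we can choose each $z_e$ to differ from the output, if any, of program $e$ on input $e$. Every infinite run emits such a sequence, and no such sequence is computable.

Apply Lemma 2 with $I=1$, then Theorem 4 and Theorem 3. The resulting instance has $\mathrm{OPT}\ge R$. An auction with revenue at least $(1-\gamma)\mathrm{OPT}$ and a computable allocation rule would give an $\epsilon$-solution with a demand program. We could then compute the states of an infinite run, and hence the sequence $z$. This is a contradiction. ∎

## 6 Conclusion

Even with two independent additive bidders and a known prior, the optimal deterministic revenue cannot be approximated arbitrarily well by any algorithm, and a computable near-optimal auction need not exist. A general guarantee of near-optimality in automated mechanism design must therefore restrict the distributions, restrict the benchmark class, or relax determinism or exact truthfulness. Our construction uses many items and exact linear relations among a bidder's values. It leaves open whether the same phenomena occur with two items, with independent item values, or with distributions that have densities.

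## Appendix A: Proofs from Section 4

*Proof of Lemma 1.* We may assume that $\epsilon$ is small. An *edge* $e$ of channel $j$ is a pair of bit vectors that differ only in bit $j$. Its *threshold* $p_e(y)$ is the price of the end with bit 1 minus the price of the other end. If a bid is above the thresholds of all edges of its channel, every demanded vector has that bit equal to 1. If it is below all of them, the bit is 0.

A *family* consists of all fixed channels on one side, or of all storage channels for one symbol on one side. We describe the construction for the families of side 2. Those of side 1 get a separate copy with the sides exchanged.

### A.1 The added classes

**Windows.** Add to each side seven classes $i=0,\dots,6$, with types $(a,b)\in[0,1]^2$ and forms
$$\zeta_0=\frac{i+2a}8,\qquad\zeta_1=\frac{a+b}2,\qquad\zeta_2=\frac{a+1-b}2.$$
Thus $\zeta_0$ ranges over the *window* $[i/8,(i+2)/8]$. The side-2 classes have three fixed channels with these thresholds, and the side-1 classes bid these forms.

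For equal indices, forbid $(\sigma_0,\sigma_1,\sigma_2)=(0,1,1)$ and $(1,0,0)$. If the side-1 index is larger by at least 2, require $\sigma_0=1$. If it is smaller by at least 2, require $\sigma_0=0$.

**Shift tests.** For each symbol $f$, add three tests, each with types $(s_1,s_2)$ on side 1 and $(\xi,z_1,z_2)$ on side 2:

- (T1) $s_1-z_1>s_2-z_2$, $\ s_2>z_2+f(\xi)$, $\ s_1<z_1+f(\xi)$.
- (T2) $s_1-z_1>\beta$, $\ s_1<z_1+f(\xi)$.
- (T3) $s_1-z_1<0$, $\ s_1>z_1+f(\xi)$.

**Masters and readers.** For each storage family, add a *master* class on side 2 with types $(\xi,\zeta)\in[0,1]^2$ and one channel, which joins the family. For each edge $e$ of each channel in the family, add a *reader* class on side 1 with types $(\xi',s)$. The reader has a channel with intended threshold $s-f(\xi')$, which belongs to no family, and a fixed channel with threshold $\xi'$.

When the reader meets a type $y$ of the class that owns $e$, it bids $s$ on the channel of $e$. The other channels of $y$ are frozen so that the reader chooses between the ends of $e$. The type $y$ bids $\zeta(y)$ and $\xi(y)$ on the reader's two channels. The outcomes in which all unfrozen bits are equal are forbidden. The reader meets the master under the same rule.

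After doing this on both sides, do the same for the two fixed families, omitting $\xi$, $\xi'$, $f$ and the reader's second channel. This last step creates no further families.

**Proof of (a).** Use the intended pricing. The demanded outcomes of any two types form a subcube. No forbidden outcome can hold with all its comparisons strict. For tests this is assumed or immediate. For equal windows it follows from $\zeta_1+\zeta_2=a+1/2$. For readers it follows from the monotonicity of $f$.

In these cases the forbidden set is one point, or two antipodal points of a cube of dimension at least 2. A subcube contained in such a set is a single point, which would make all comparisons strict. So some demanded outcome is allowed. For distant windows, the required bit can always be demanded.

### A.2 Fixed channels

Fix an $\epsilon$-solution. Let $S\subseteq[0,1]$ be the set of points that are good for the master and for all readers of the fixed family. Write $s\succ z$ if $s$ exceeds the threshold of master type $z$.

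Let $q_e(s)$ be the threshold of the reader of $e$. Ties have measure zero, so agreement gives $s>p_e(y)\iff\zeta(y)<q_e(s)$ for almost all good pairs. The same holds with the master in place of $y$. Hence, for almost all $(y,s)$ with $y$ good and $s,\zeta(y)\in S$,
$$s>p_e(y)\iff s\succ\zeta(y).\tag{3}$$

Let $T$ be the set of $z\in S$ such that, in every window class whose window contains $z$, the type with $\zeta_0=z$ is good for at least $9/10$ of the values of $b$. The complement of $T$ has measure $O(\epsilon)\le1/100$.

We claim that $s\succ z\iff s>z$ for almost all $(s,z)\in T^2$ with $|s-z|>2^{-n}$. This is vacuous for $n=0$. Assume it for $n$, and let $s-z>2^{-n-1}$. The other sign is symmetric.

Either $s$ and $z$ share a window, or they lie in windows where the index of $s$ is larger by at least 2. In the corresponding classes, take types $x$ and $y$ with $\zeta_0(x)=s$ and $\zeta_0(y)=z$, and with second coordinates $b$ and $b'$. For each of them, at least $0.86$ of the second coordinates give a good type with $\zeta_1,\zeta_2\in T$. So the pairs $(b,b')$ with this property and with $|b-b'|$ below any given bound have positive measure. By Fubini's theorem, for almost all $(s,z)$ we can pick such a pair outside the null sets of (3) and of the induction hypothesis.

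For distant windows, agreement forces $x$ to demand a vector with $\sigma_0=1$. For a shared window and $j=1,2$,
$$\zeta_j(x)-\zeta_j(y)=2(s-z)\pm(b-b')/2>2^{-n}.$$
By induction and (3), every demanded vector has $\sigma_1=\sigma_2=1$. So agreement again forces one with $\sigma_0=1$. By (3), $s\succ z$, which proves the claim.

Consequently $p_e(y)=\zeta(y)$ for almost every good $y$ for which $\zeta(y)$ is a density point of $T$. Since $\zeta(y)$ has bounded density, the other types have measure $O(\epsilon)$. Delete them from the good sets, on both sides. Every edge of a fixed channel now has its intended threshold at every good type.

### A.3 Storage channels

Fix a storage family. For a good reader, the two edges of the fixed channel have equal thresholds. So the two edges of its other channel share a threshold $q_e(\xi',s)$.

Translation is continuous in $L^1$. Apply this to the indicator of the reader's good set and to $\arctan q_e$, and pass to a subsequence. We obtain $h_n\downarrow0$ such that, for almost every good $(\xi,s)$, the types $(\xi\pm h_n,s)$ are eventually good and their thresholds tend to $q_e(\xi,s)$.

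Take such a point and a good $y$ with $\xi(y)=\xi$. If $s>p_e(y)$ and $\zeta(y)>q_e(\xi,s)$, then $y$ and $(\xi-h_n,s)$ eventually demand only the all-ones outcome. If both inequalities are reversed, $y$ and $(\xi+h_n,s)$ eventually demand only the all-zeros outcome. Both are forbidden. The argument for (3) therefore applies on almost every slice $\xi(y)=\xi$. It gives (3) with a set $S_\xi$ and a relation $\succ_\xi$, defined as before from the master and reader types with first coordinate $\xi$.

Let $T_\xi$ be the set of $z\in S_\xi$ with the following property. In each class of the three shift tests, setting either one of the coordinates $s_j$ or $z_j$ to $z$ gives a good type for at least $9/10$ of the values of the other. On side 2 the first coordinate is held at $\xi$. The complement of $T_\xi$ has average measure $O(\epsilon)$. So it has measure at most $1/100$ outside a set of $\xi$ of measure $O(\epsilon)$. Fix such a $\xi$ for which (3) holds.

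Among the pairs $(s,z)\in T_\xi^2$, let $c^-$ be the essential supremum of $s-z$ over those with $s\not\succ_\xi z$. Let $c^+$ be its essential infimum over those with $s\succ_\xi z$. Tests (T2) and (T3) give $c^-\le\beta$ and $c^+\ge0$.

We claim that $c^-\le c^+$. Otherwise choose $c^+<\alpha<\alpha'<c^-$, and draw three pairs independently and uniformly:

- $(s_1,z_1)\in T_\xi^2$ with $s_1\not\succ_\xi z_1$ and $s_1-z_1>\alpha'$;
- $(s_2,z_2)\in T_\xi^2$ with $s_2\succ_\xi z_2$ and $s_2-z_2<\alpha$;
- $(s,z)\in[0,1]^2$ with $\alpha<s-z<\alpha'$.

Both $s$ and $z$ have density at most $1/(1-\beta)$. So with probability at least $1-0.42/(1-\beta)>0$, they lie in $T_\xi$ and the four types $(s_1,s)$, $(\xi,z_1,z)$, $(s,s_2)$, $(\xi,z,z_2)$ are good in (T1). The null sets of (3) are almost surely avoided. If $s\succ_\xi z$, the first two types do not agree. Otherwise the last two do not. This proves the claim.

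Set $f^2(\xi)=\max\{c^-,0\}$, and set $f^2=0$ on the exceptional slices. This function is measurable, and $s\succ_\xi z\iff s>z+f^2(\xi)$ almost everywhere on $T_\xi^2$. By (3),
$$p_e(y)=\zeta(y)+f^2(\xi(y))\tag{4}$$
for almost every good $y$ on a nonexceptional slice for which $\zeta(y)$ and $\zeta(y)+f^2(\xi(y))$ are density points of $T_{\xi(y)}$. Among the types with $\zeta(y)\in[1/3,2/3]$, this excludes measure $O(\epsilon)$. Delete these types.

A good pair that satisfied all the inequalities of a given test would now demand only its forbidden outcome. This proves (b).

For (c), draw $\zeta$ uniformly from $[1/3,2/3]$. Compute the probability that the demand program returns bit 0 when a uniformly random reader type faces the master type $(\xi,\zeta)$, and subtract $\zeta$. The computation succeeds for almost every $(\xi,\zeta)$. When that master type is good, its threshold is given by (4), so the result is $f^2(\xi)$. ∎
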